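# JAMMING AND A SHARP ITERATION BOUND FOR A FEASIBLE SEQUENTIAL LINEAR EQUATION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the limits of the feasible sequential linear equation algorithm of Yang, Li, and Qi. We first show that its global convergence theorem is false as stated. For every choice of the parameters, there is a problem of projecting onto a disc, with one redundant convex constraint, on which the iterates converge to a nonstationary point from an open set of starting points. A quantitative rank test restores global convergence under the original hypotheses. We then consider an accumulation point that is a KKT point satisfying linear independence and the second order sufficient condition. For bounded, uniformly positive definite Hessian estimates, only $O(\eta^{-\nu})$ iterates lie at distance $\eta$ or more from it, where $\nu>2$ is the tilting exponent of the algorithm. This order is attained, along a sequence $\eta\to0$ and whatever the Hessian estimates, on a convex problem with quadratic data in three variables that lacks strict complementarity. In particular, convergence need not be R-linear. With strict complementarity but without the Dennis–Moré condition, the exponent $\nu$ still cannot be lowered for $C^2$ data. The last example also rules out linear convergence of the feasible SQP step of Panier and Tits under the same hypotheses.

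**Key words.** QP-free algorithm, working set, counterexample, strict complementarity, sublinear convergence

**AMS subject classifications.** 90C30, 65K10

## 1. Introduction.

This paper concerns feasible descent methods for the problem

$$\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g(x)\le0,$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^2$. Write $\mathcal F$ for the feasible set, $I_0(x)$ for the active set at $x$, and $L(x,\lambda)=f(x)+\lambda^Tg(x)$. The KKT pairs of (P) are the zeros of

$$\Phi(x,\lambda):=\begin{pmatrix}\nabla_xL(x,\lambda)\\ \min\{-g(x),\lambda\}\end{pmatrix}.$$

A point $x\in\mathcal F$ is *stationary* if $\nabla f(x)$ lies in the span of the active gradients. Every problem below satisfies two hypotheses.

*Assumption* A1. $\mathcal F$ is compact.

*Assumption* A2. The active gradients are linearly independent at each point of $\mathcal F$.

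The feasible SQP method of Panier and Tits [7] tilts the SQP direction into $\mathcal F$, computes a second order correction, and searches along the resulting arc. The QP-free methods in [8, 10] replace its quadratic programs by linear systems. Yang, Li, and Qi [14] reduced these systems to a working set, chosen by the identification technique of [4].

For their algorithm, [14, Theorem 3.4] asserts that all accumulation points are KKT points. Superlinear convergence is obtained in [14, Theorems 4.8 and 4.9] from strict complementarity, a second order condition, and a Dennis–Moré condition. The paper ends by asking how strict complementarity can be removed. Later feasible QP-free methods with different steps converge superlinearly without it [3, 15], as does the local SQP method [1]. These results leave open what the algorithm of [14] does when the condition fails. We know of no earlier worst-case bound for that algorithm.

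Several negative results are related to ours. Jamming of feasible direction methods goes back to Wolfe [12]. Powell [9], Wächter and Biegler [11], and Byrd, Marazzi, and Nocedal [2] showed that damped Newton iterations can stall at nonstationary points. Our first example borrows from this work the idea of long Newton steps cut down by a line search. Here, however, the problem is convex, all iterates are strictly feasible, and A2 holds everywhere. Monteiro and Wright [6] showed that a large class of interior-point methods converges at best linearly without strict complementarity. Wu, Wang, and Hu [13] recently showed that stabilized SQP can lose primal Q-superlinear convergence. The loss found here is larger, since even R-linear convergence fails.

Our results, all for exact arithmetic, are the following. The two upper bounds assume bounded, uniformly positive definite Hessian estimates.

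- The algorithm can converge to a nonstationary point under all hypotheses of [14, Theorem 3.4]. The failure persists under small changes of the starting point and of the quadratic data (Theorem 3.2).
- With a quantitative rank test, all accumulation points are KKT points, and only $O(\eta^{-\nu-2})$ iterates have KKT residual at least $\eta$ (Theorem 3.4).
- If an accumulation point is a KKT point satisfying the second order sufficient condition, only $O(\eta^{-\nu})$ iterates lie at distance at least $\eta$ from it (Theorem 4.2).
- Without strict complementarity, this order is attained along a sequence $\eta\to0$ on one fixed convex problem, for all parameters and all Hessian estimates (Theorem 4.3).
- With strict complementarity and the identity as Hessian estimate, the order $\eta^{-\nu+\alpha}$ is a lower bound on a convex $C^2$ problem, for each small $\alpha>0$. The argument applies to a class of arc search methods that includes the step of [7] (Theorem 5.1 and Corollary 5.2).

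Section 2 recalls the algorithm and proves a lemma common to the three examples. Section 3 treats global convergence. Sections 4 and 5 treat the rate of convergence, and section 6 contains closing remarks.

Norms are Euclidean, $E$ is the identity matrix, and $\mathbf 1$ is the vector of ones. The matrix $\nabla g_A$ has columns $\nabla g_i$, $i\in A$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Algorithm.

For $x\in\mathcal F$, let $\lambda(x)$ minimize $\|\nabla_xL(x,\lambda)\|^2+\sum_i g_i(x)^2\lambda_i^2$. This function is continuous on $\mathcal F$ and equals the multiplier at each KKT point [14, Proposition 2.1]. Put

$$A(x;\epsilon):=\{i:\ -g_i(x)\le\epsilon\|\Phi(x,\lambda(x))\|^{1/2}\}.$$

We state the method of [14] with its search direction in the equivalent form [14, (2.9)].

ALGORITHM 2.1.

*Parameters.* $\beta,\vartheta,\sigma\in(0,1)$, $\mu\in(0,1/2)$, $\nu>2$, $\tau\in(2,3)$, $\epsilon^0>0$.

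*Data.* A point $x^1$ with $g(x^1)<0$ and symmetric positive definite matrices $H_k$.

*Step* 1. Starting from $\epsilon=\epsilon^{k-1}$, multiply $\epsilon$ by $\sigma$ until $\nabla g_{A(x^k;\epsilon)}(x^k)$ has independent columns. Call the result $\epsilon^k$, and put

$$A^k:=A(x^k;\epsilon^k),\qquad N_k:=\nabla g_{A^k}(x^k),\qquad V_k:=\begin{pmatrix}H_k&N_k\\N_k^T&0\end{pmatrix}.$$

All systems below have the matrix $V_k$.

*Step* 2. Let $(d^{k0},z^k)$ be the solution for the right-hand side $(-\nabla f(x^k),0)$. For $i\in A^k$, put $\varphi_i^k:=-g_i(x^k)$ if $z_i^k>0$ and $\varphi_i^k:=z_i^k$ otherwise. Let $d^{k1}$ be the primal solution for $(-\nabla f(x^k),\varphi^k)$, and stop if $d^{k1}=0$. Put

$$D_k:=-\langle\nabla f(x^k),d^{k1}\rangle,\qquad \zeta_k:=\frac{(1-\vartheta)D_k\|d^{k1}\|^\nu}{1+\|d^{k1}\|^\nu\,|\sum_i z_i^k|}.\tag{2.1}$$

Let $d^k$ be the primal solution for $(-\nabla f(x^k),\varphi^k-\zeta_k\mathbf 1)$.

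*Step* 3. Let $\tilde d^k$ be the primal solution for $(0,-\|d^k\|^\tau\mathbf 1-g_{A^k}(x^k+d^k))$. Put $\hat d^k:=\tilde d^k$ if $\|\tilde d^k\|\le\|d^k\|$, and $\hat d^k:=0$ otherwise.

*Step* 4. With $x(t):=x^k+td^k+t^2\hat d^k$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that $g(x(t))<0$ and

$$f(x(t))\le f(x^k)+\mu t\langle\nabla f(x^k),d^k\rangle.\tag{2.2}$$

Put $x^{k+1}:=x(t_k)$ and repeat.

The algorithm stops only at KKT points, so we consider infinite runs. We set $z_i^k=0$ for $i\notin A^k$, and often omit the index $k$.

*Assumption* A3. The eigenvalues of all $H_k$ lie in a fixed compact subset of $(0,\infty)$.

*Remarks.*

(i) By [14, Lemma 2.3], whose proof is purely algebraic,

$$D=\langle d^0,Hd^0\rangle+\sum_{z_i<0}z_i^2+\sum_{z_i>0}z_i|g_i(x)|,\qquad \langle\nabla f(x),d\rangle\le-\vartheta D.\tag{2.3}$$

(ii) If $|A^k|=n$, then $d^0=0$ and $z=-N^{-1}\nabla f(x)$. All directions are then determined by the last $n$ equations, so the iteration does not depend on $H_k$.

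(iii) By A1, A2, and compactness, there are $\delta_0,c_0>0$ such that $\|\nabla g_A(x)w\|\ge c_0\|w\|$ for all $w$ whenever $x\in\mathcal F$ and $g_i(x)\ge-\delta_0$ for $i\in A$. Since $\Phi(x,\lambda(x))$ is bounded on $\mathcal F$, this applies to $A(x;\epsilon)$ for all $\epsilon$ below some threshold. Hence $\epsilon^k\ge\epsilon_{\min}>0$, where $\epsilon_{\min}$ depends only on the problem and the parameters.

The next lemma describes a backtracking search that is stopped by a curved constraint. The numbers $s$ and $s'$ are the slacks before and after the step, $b$ bounds the inward slope, and $a$ measures the curvature. The second inequality in (2.4) will express that the previous trial point was infeasible.

LEMMA 2.2. *Let $a,t>0$ and $b,s,s'\ge0$ satisfy*

$$s'\le s+bt-at^2,\qquad \frac s2\le\frac{bt}{\beta}+\frac{2at^2}{\beta^2}.\tag{2.4}$$

*Then, with $\gamma:=1-\beta^2/12$,*

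$$t\le\sqrt{s/a}+b/a,\qquad s'\le\gamma s+b^2/a.$$

*Proof.* The bound on $t$ follows from $at^2-bt-s\le0$. Since $bt/\beta\le b^2/(4a)+at^2/\beta^2$, the second inequality in (2.4) gives $at^2\ge\beta^2s/6-b^2/a$. Therefore

$$s'\le s+\frac{b^2}{2a}-\frac{at^2}{2}\le\gamma s+\frac{b^2}{a}.\qquad∎$$

## 3. Global convergence.

The proof of [14, Theorem 3.4] uses the boundedness of $\{V_k^{-1}\}$, which is inferred there from the argument in Remark (iii). But Step 1 need never bring $\epsilon^k$ below the threshold in that remark. The matrices $N_k$ can have full rank for every $k$ and still tend to a singular matrix. We show that the algorithm can be attracted to a point where this happens.

Let $n=m=2$, let $g_1$ be convex, and let $\bar x$ satisfy

$$g_1(\bar x)=0>g_2(\bar x),\qquad\nabla g_2(\bar x)=\kappa\nabla g_1(\bar x),\qquad\kappa>1.$$

Near $\bar x$, let $T(x)$ be a $C^1$ unit vector field orthogonal to $\nabla g_1(x)$. Define

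$$\pi(x):=-\langle\nabla f(x),T(x)\rangle,\qquad\delta(x):=-\langle\nabla g_2(x),T(x)\rangle,$$

$$\chi:=\langle T(\bar x),\nabla^2g_1(\bar x)T(\bar x)\rangle,\qquad\omega:=-\langle\nabla\delta(\bar x),T(\bar x)\rangle,\qquad b_0:=\frac{1-\vartheta}{(\kappa-1)\vartheta}.$$

PROPOSITION 3.1. *In this setting, suppose that*

$$\pi(\bar x)>0,\qquad -g_2(\bar x)<\epsilon^0\sqrt{\pi(\bar x)},\qquad 0<\omega<\frac{\beta^3\chi}{4000\,b_0}.\tag{3.1}$$

*Then $\bar x$ is not stationary, and Algorithm 2.1 converges to $\bar x$ from a nonempty open set of starting points, whatever the matrices $H_k$.*

*Proof.* Only $g_1$ is active at $\bar x$ and $\pi(\bar x)\ne0$, so $\bar x$ is not stationary. Write $s:=-g_1$. We examine one iteration that begins with $\epsilon=\epsilon^0$ at a strictly feasible $x$ with $\delta=\delta(x)>0$. All $o(\cdot)$ terms refer to $x\to\bar x$.

*The direction.* Both constraint gradients at $\bar x$ are orthogonal to $T(\bar x)$, so $\|\Phi(\bar x,\lambda(\bar x))\|\ge\pi(\bar x)$. By (3.1), $A(x;\epsilon^0)=\{1,2\}$ near $\bar x$. We have

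$$\nabla g_2(x)=(\kappa+o(1))\nabla g_1(x)-\delta T(x).\tag{3.2}$$

As $\delta\ne0$, the rank test is passed and $\epsilon$ is unchanged.

Put $Z:=\pi(x)/\delta$, which tends to infinity. Remark (ii) and (3.2) give $z_2=-Z$ and $z_1=(\kappa+o(1))Z$. Thus $\varphi=(s,-Z)$, $\|d^1\|\to\infty$, and $D=(1+o(1))Z^2$. By (2.1),

$$\zeta=\Big(\frac{1-\vartheta}{\kappa-1}+o(1)\Big)Z.$$

Substituting $\langle\nabla g_1,d\rangle=s-\zeta$ and $\langle\nabla g_2,d\rangle=-Z-\zeta$ into (3.2), we get $\delta\langle T,d\rangle=(\vartheta+o(1))Z$. The component of $d$ orthogonal to $T$ is $O(Z)$. Hence $\|d\|=(\vartheta+o(1))Z/\delta$, and $v:=d/\|d\|$ satisfies

$$v\to T(\bar x),\qquad b:=-\langle\nabla g_1(x),v\rangle=(b_0+o(1))\delta.$$

Convexity gives $g_1(x+d)\ge-\zeta$. Consequently $\|\tilde d\|\ge(\|d\|^\tau-\zeta)/\|\nabla g_1(x)\|>\|d\|$, and $\hat d=0$.

*The step.* Put $a:=\chi/3$. For $x$ near $\bar x$ and $h$ in a fixed interval $[0,h_0]$,

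$$s+bh-2ah^2\le s(x+hv)\le s+bh-ah^2.$$

The concave function $h\mapsto s(x+hv)$ therefore has a unique positive zero $h^*$, with $b/(2a)\le h^*=o(1)$. At the points $x+hv$ with $0<h<h^*$ we have $g_2<0$. Condition (2.2) also holds there, because $\langle\nabla f(x),v\rangle\to-\pi(\bar x)<0$. As $\|d\|>h^*$, the accepted length $h=t\|d\|$ lies in $[\beta h^*,h^*)$.

Lemma 2.2 now applies with $h$ in place of $t$. The values $s',\delta'$ at the new point satisfy

$$s'\le\gamma s+b^2/a,\qquad \delta-2\omega h\le\delta'\le\delta-\omega h/2.\tag{3.3}$$

*An invariant set.* Put $M:=96b_0^2/(a\beta^2)$ and, for small $r_0>0$,

$$\Omega:=\{x:\ \delta>0,\ \ 0<s<M\delta^2,\ \ \|x-\bar x\|+2\delta/\omega<r_0\}.$$

Since $\omega\ne0$, the pair $(s,\delta)$ is a local coordinate system with origin $\bar x$. So $\Omega$ is open and nonempty.

Let $x\in\Omega$. From $b\le2b_0\delta$ and Lemma 2.2,

$$s'\le(1-\beta^2/24)M\delta^2,\qquad h\le\frac{36\,b_0\delta}{\chi\beta}.$$

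By (3.1) and (3.3), $\delta'\ge(1-\beta^2/50)\delta$, and hence $0<s'<M\delta'^2$. By (3.3), the quantity $\|x-\bar x\|+2\delta/\omega$ does not increase. Thus the new point lies in $\Omega$.

Finally, $h\ge\beta b/(2a)\ge c\delta$, so (3.3) shows that $\delta(x^k)\to0$ geometrically. Then $s(x^k)\to0$ as well, and $x^k\to\bar x$. ∎

THEOREM 3.2. *Fix the parameters of Algorithm 2.1. For every sufficiently small $\xi>0$, consider (P) with $n=m=2$ and*

$$f(x)=\tfrac12\|x-(2,0)\|^2,\qquad g_1(x)=\tfrac12(\|x\|^2-1),\qquad g_2(x)=\|x-(0,\xi)\|^2-(1+2\xi)^2.$$

*This problem satisfies* A1 *and* A2, *and its only KKT point is $(1,0)$. From a nonempty open set of starting points, and for all $H_k$, the algorithm converges to the nonstationary point $(0,1)$.*

*Convergence to a nonstationary point from a nonempty open set also occurs for all quadratic $f,g_1,g_2$ whose coefficients are sufficiently close to these.*

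*Proof.* We have $g_2<0$ on the unit disc. So $\mathcal F$ is that disc, A1 and A2 hold, and the problem is to project $(2,0)$ onto it.

Take $\bar x=(0,1)$ and $T(x)=(x_2,-x_1)/\|x\|$. Then $\delta(x)=-2\xi x_1/\|x\|$ and

$$\kappa=2-2\xi,\quad\pi(\bar x)=2,\quad\chi=1,\quad\omega=2\xi,\quad-g_2(\bar x)=6\xi+3\xi^2.$$

Thus (3.1) holds for small $\xi$.

The map $(g_1,\delta)$ has a nonsingular Jacobian at $\bar x$, so its zero persists under small changes of the coefficients. Such changes also preserve the convexity of $g_1$, Assumptions A1 and A2, and all the strict inequalities required by Proposition 3.1. ∎

The experiments in [14] use $\beta=\vartheta=1/2$ and $\epsilon^0=3$, and for these values $\xi=10^{-5}$ suffices. With $H_k=E$, Assumption A3 holds too. The statement in [14, Theorem 3.4] is phrased for accumulation points of the pairs $(x^k,z^k)$, whose boundedness is asserted in [14, Lemma 3.1]. In our example $z^k$ is unbounded. To be precise, then, what fails is that lemma and the conclusion drawn from it and the theorem together, namely that every accumulation point of $\{x^k\}$ is a KKT point. This is the global convergence theorem as announced in the abstract, introduction, and conclusion of [14], and it is the sense in which we call the theorem false.

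The remedy is a familiar one, which is to test the conditioning instead of the rank. Let *Algorithm* 2.1′ be Algorithm 2.1 with $\epsilon$ reduced in Step 1 until

$$\|\nabla g_{A(x^k;\epsilon)}(x^k)w\|\ge\epsilon\|w\|\quad\text{for all }w.$$

By Remark (iii), $\epsilon^k\ge\epsilon_{\min}>0$ for this version as well. The following lemma applies to both versions.

LEMMA 3.3. *Let* A1–A3 *hold and fix $c_1>0$. At every iteration with $\|N_kw\|\ge c_1\|w\|$ for all $w$, we have*

$$\|\Phi(x,z^+)\|\le C\min\{\sqrt D,\|d^1\|\},\qquad\zeta\asymp D\|d^1\|^\nu,\qquad\|d\|\le C\|d^1\|,\tag{3.4}$$

$$f(x^k)-f(x^{k+1})\ge cD\min\{D\|d^1\|^{\nu-2},m_k\}.\tag{3.5}$$

*Here $z^+:=\max\{z,0\}$, and $m_k$ is the least of $1$ and the numbers $-g_i(x^k)$, $i\notin A^k$. The constants do not depend on the iterate.*

*Proof.* At these iterations $V^{-1}$ is uniformly bounded, and hence so are $d^0$, $z$, $d^1$, and $D$. This gives the estimate of $\zeta$. The estimate of $d$ then follows from $\|d-d^1\|\le C\zeta$.

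Next, $\nabla_xL(x,z^+)=-Hd^0+N(z^+-z)$, and

$$\min\{|g_i|,z_i^+\}^2\le\min\{|g_i|z_i^+,\varphi_i^2\}\qquad(i\in A^k).$$

We also have $\|z^+-z\|\le\|\varphi\|\le C\|d^1\|$ and $\|d^0-d^1\|\le C\|\varphi\|$. Together with (2.3), these prove the first estimate in (3.4).

Let $0<t\le1/2$ and $i\in A^k$. Taylor's theorem gives

$$\langle\nabla g_i,\tilde d\rangle\le|g_i(x)|-\varphi_i+\zeta+C\|d\|^2.$$

Recall that $\varphi_i\le|g_i(x)|$ and $\|\hat d\|\le\|d\|$. Whether $\hat d=\tilde d$ or $\hat d=0$, it follows that

$$g_i(x(t))\le(1-t)g_i(x)-t\zeta/2+Ct^2\|d\|^2.$$

This is negative for $t\le cD\|d^1\|^{\nu-2}$. For $i\notin A^k$, we have $g_i(x(t))<0$ when $t\le cm_k$.

Finally, $f(x(t))\le f(x)+t\langle\nabla f,d\rangle+Ct^2\|d\|$. So (2.2) holds for $t\le cD/\|d^1\|$, and therefore for $t\le cD\|d^1\|^{\nu-2}$, since $d^1$ is bounded. Hence $t_k\ge c\min\{D\|d^1\|^{\nu-2},m_k\}$. Now (2.2) and (2.3) give (3.5). ∎

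THEOREM 3.4. *Let* A1–A3 *hold, and put $r(x):=\inf_\lambda\|\Phi(x,\lambda)\|$. For Algorithm 2.1′,*

$$\#\{k:\ r(x^k)\ge\eta\}\le C\eta^{-\nu-2}\qquad(\eta>0),$$

*and every accumulation point of $\{x^k\}$ is a KKT point.*

*Proof.* Lemma 3.3 applies at all iterations with $c_1=\epsilon_{\min}$. The function $r$ is bounded on $\mathcal F$, and the definition of $A^k$ gives $m_k\ge c\,r(x^k)^{1/2}$. By (3.4) and (3.5),

$$f(x^k)-f(x^{k+1})\ge c\,r(x^k)^{\nu+2}.$$

Summation proves the bound.

In particular, $\Phi(x^k,\lambda^k)\to0$ for suitable $\lambda^k$. Along a subsequence $x^k\to x^*$, the components $\lambda_i^k$ with $i\notin I_0(x^*)$ tend to zero, and the others are bounded by A2. Any limit $\lambda^*$ satisfies $\Phi(x^*,\lambda^*)=0$. ∎

## 4. Sublinear convergence.

From now on, "the algorithm" means either Algorithm 2.1 or Algorithm 2.1′. Let $(x^*,\lambda^*)$ be a KKT pair, and put

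$$e_k:=\|x^k-x^*\|,\qquad\Delta_k:=f(x^k)-f(x^*),\qquad\mathcal N(\eta):=\#\{k:\ e_k\ge\eta\}.$$

*Assumption* B. We have $\langle h,\nabla^2_{xx}L(x^*,\lambda^*)h\rangle>0$ for every $h\ne0$ such that $\langle\nabla g_i(x^*),h\rangle\le0$ for $i\in I_0(x^*)$, with equality when $\lambda_i^*>0$.

This is the usual second order sufficient condition. Under strict complementarity it coincides with the condition used in [14]. Together with A2, it implies

$$f(x)-f(x^*)\ge c\|x-x^*\|^2\tag{4.1}$$

for feasible $x$ near $x^*$, and the error bound [4, 5]

$$\|x-x^*\|+\|\lambda-\lambda^*\|\le C\|\Phi(x,\lambda)\|\tag{4.2}$$

for $(x,\lambda)$ near $(x^*,\lambda^*)$.

LEMMA 4.1. *Let* A1–A3 *and* B *hold. Whenever $x^k$ lies in a certain neighborhood of $x^*$, we have $A^k=I_0(x^*)$ and*

$$\|d^{k0}\|+\|z^k-\lambda^*\|\le Ce_k,\qquad\|d^{k1}\|\asymp e_k,\qquad D_k\ge c\Delta_k,$$

$$e_{k+1}\le Ce_k,\qquad\Delta_k-\Delta_{k+1}\ge c\Delta_k^2e_k^{\nu-2}.\tag{4.3}$$

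*Proof.* By (4.2), the threshold defining $A^k$ is at least $c\sqrt{e_k}$, and it tends to zero with $e_k$. The slacks of the constraints active at $x^*$ are $O(e_k)$. Hence $A^k=I_0(x^*)$ and $m_k\ge c$, and Lemma 3.3 applies.

The vector $(d^0,z-\lambda^*)$, restricted to $A^k$ in its second block, solves the system with right-hand side $(-\nabla_xL(x,\lambda^*),0)$. It is therefore $O(e_k)$, and so are $\varphi$, $d^1$, $d$, and $e_{k+1}$. Applying (4.2) to $(x,z^+)$ and using (3.4), we get $e_k\le C\min\{\sqrt D,\|d^1\|\}$. Since $\lambda^*\le2z^+$,

$$\Delta_k=L(x,\lambda^*)-L(x^*,\lambda^*)+\sum_i\lambda_i^*|g_i(x)|\le Ce_k^2+2D\le CD.$$

The last estimate in (4.3) now follows from (3.5). ∎

THEOREM 4.2. *Let* A1–A3 *and* B *hold, and let $x^*$ be an accumulation point of $\{x^k\}$. Then $x^k\to x^*$, and $\mathcal N(\eta)=O(\eta^{-\nu})$ as $\eta\to0$.*

*Proof.* The numbers $\Delta_k$ decrease strictly to zero. If $e_k$ is small, then (4.3) places $x^{k+1}$ in the region where (4.1) holds, so $e_{k+1}\le C\sqrt{\Delta_k}$. Induction from a large index with small $e_k$ gives $x^k\to x^*$.

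For large $k$, (4.3) yields

$$\Delta_{k+1}^{-1}-\Delta_k^{-1}\ge ce_k^{\nu-2}.$$

Each such $k$ with $e_k\ge\eta$ thus raises $\Delta_k^{-1}$ by at least $c\eta^{\nu-2}$. By (4.1), it also satisfies $\Delta_k^{-1}\le C\eta^{-2}$. So there are $O(\eta^{-\nu})$ such indices. ∎

We now show that this bound is attained. On $\mathbb R^3$ use the linear coordinates $[u,v,y]$ defined by $x=(3u+5v,\,v,\,y)$, so that

$$\|x\|^2=(3u+5v)^2+v^2+y^2.$$

Put

$$\ell:=2u+v,\qquad q:=\tfrac12\big(u-\tfrac32v\big)^2+\tfrac18v^2,\qquad s:=y-\frac{\ell^2}{200},$$

and consider

$$\min\ f:=q+s\quad\text{s.t.}\quad g:=(-u,\,-v,\,-s,\,y-1)\le0.\tag{4.4}$$

Since $\ell=2(u-\frac32v)+4v$, the Cauchy–Schwarz inequality gives $\ell^2\le136q$. Thus all the data are convex polynomials of degree at most two.

The feasible set is compact. Independence of the active gradients is clear unless $g_3$ and $g_4$ are both active. In that case $\ell\ne0$, at most one of $u,v$ vanishes, and $\nabla\ell$ is parallel to neither $\nabla u$ nor $\nabla v$. So A2 holds.

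The solution is $x^*=0$, with $\lambda^*=(0,0,1,0)$ and $L(\cdot,\lambda^*)=q$. As $q$ is positive definite on $\{y=0\}$, Assumption B holds, and so does the strong second order sufficient condition. The Dennis–Moré conditions in [14] involve the projection onto the common null space of the active gradients. Here that space is $\{0\}$, so they hold for any $H_k$. Of the hypotheses on the problem in [14, Theorems 4.8 and 4.9], only strict complementarity fails.

THEOREM 4.3. *Apply the algorithm to (4.4), with any parameters and any matrices $H_k$. If $x^1$ is strictly feasible, is sufficiently close to $0$, and lies in the cone*

$$K:=\{x:\ \tfrac35u<v<\tfrac23u\},$$

*then $x^k\to0$ and*

$$\limsup_{\eta\to0}\ \eta^\nu\mathcal N(\eta)>0,\qquad\limsup_{k\to\infty}\ k^{1/\nu}\|x^k\|>0.$$

*In particular, the convergence is not R-linear.*

*Proof.* Near $0$ the working set is $\{1,2,3\}$. By Remark (ii) we may take $H_k=E$, so Lemmas 3.3 and 4.1 apply, and

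$$z_1=u-\tfrac32v,\qquad z_2=\tfrac12(5v-3u),\qquad z_3=1.$$

We have $f\asymp\|x\|^2+s$ on $\mathcal F$ near $0$. Hence (2.3) and the two lemmas give

$$D\asymp\|x\|^2+s,\qquad\zeta\asymp(\|x\|^2+s)\|x\|^\nu=O(\|x\|^{1+\nu}).\tag{4.5}$$

The coordinates of $d$ are

$$d_u=\zeta-\varphi_1,\qquad d_v=\zeta-\varphi_2,\qquad d_y=\zeta-s+\ell(x)\ell(d)/100,$$

and therefore

$$s(x+td)=(1-t)s+t\zeta-t^2\ell(d)^2/200.\tag{4.6}$$

The equations of Step 3 read

$$u(x+d+\tilde d)=v(x+d+\tilde d)=s(x+d)+\langle\nabla s(x),\tilde d\rangle=\|d\|^\tau.\tag{4.7}$$

Both $y(x+d)$ and $\tilde d_y$ are $O(\|x\|^2)$. It follows that

$$\tilde d=-(x+d)+O(\|x\|^2).\tag{4.8}$$

We follow one cycle of three stages, beginning at a strictly feasible point of $K$. The constants are independent of this point, and $o(\cdot)$ refers to its tending to $0$.

*Stage* 1: *a fast step that equalizes the slacks.* In $K$ we have $z_1,z_2>0$, so $\varphi=(u,v,s)$ and $x+d=O(\|x\|^2)$. By (4.8), $\tilde d=O(\|x\|^2)$, and the correction is kept.

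Put $w:=\|d\|^\tau=(1+o(1))\|x\|^\tau$. By (4.7) and $\tau<3$, the point $x+d+\tilde d$ has

$$u=v=w,\qquad s=w+O(\|x\|^3)=(1+o(1))w.\tag{4.9}$$

It is strictly feasible, and its objective value is $o(\|x\|^2)$. On the other hand,

$$f(x)+\mu\langle\nabla f(x),d\rangle=(1-2\mu)q(x)+(1-\mu)s(x)+O(\zeta)\ge c\|x\|^2.$$

So the unit step is accepted.

*Stage* 2: *a step that nearly reaches the curved boundary.* At the point (4.9) we have $z_1=-w/2$ and $z_2=w$. Thus

$$d_u=w/2+\zeta,\qquad d_v=-w+\zeta,\qquad d_y=-(1+o(1))w,\qquad\ell(d)=3\zeta.$$

This gives $\|x+d\|^2=(81/4+o(1))w^2$ and $\|d\|^2=(57/4+o(1))w^2$. By (4.8) the correction is discarded.

By (4.5), (4.6), and $\nu>2$, the point $x+d$ has

$$u=\tfrac32w+\zeta,\qquad v=\zeta,\qquad0<s=\zeta-9\zeta^2/200\le w^3.\tag{4.10}$$

Its objective value is $O(w^2)$, whereas $f(x)+\mu\langle\nabla f(x),d\rangle=(1-\mu+o(1))w$. The unit step is accepted again.

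*Stage* 3: *many short steps.* This stage begins at (4.10) and lasts as long as $v\le\frac35u$. We claim that throughout the stage

$$w/7\le u\le2w,\qquad s\le w^3.\tag{4.11}$$

Consider an iterate satisfying (4.11) and $v\le\frac35u$. Then $z_1>0\ge z_2$, so

$$d_u=-u+\zeta,\qquad d_v=\tfrac12(3u-5v)+\zeta,\qquad\ell(d)=-\tfrac12(u+5v)+3\zeta.$$

Moreover, $y$ and $d_y$ are $O(w^2)$, $\zeta\asymp w^{2+\nu}$, and $a:=\ell(d)^2/200\asymp w^2$. By (4.8),

$$\|\tilde d\|^2-\|d\|^2=\langle x,x+2d\rangle+O(w^3)=36u^2+3uv-104v^2+O(w^3).$$

The quadratic expression is concave in $v$. Its values at $v=0$ and $v=\frac35u$ show that it is at least $9u^2/25$. So the correction is discarded.

The positive zero $t^*$ of (4.6) satisfies $\zeta/a\le t^*=o(1)$. For $0<t<t^*$ the other constraints hold strictly. Condition (2.2) also holds, because $\langle\nabla f,d\rangle\le-cw^2$ and $d=O(w)$. Hence the accepted step lies in $[\beta t^*,t^*)$, and Lemma 2.2 applies with $b=\zeta$. It gives

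$$cw^\nu\le t\le C(\sqrt s/w+w^\nu),\qquad s'\le\gamma s+Cw^{2+2\nu}.\tag{4.12}$$

In particular $s'\le w^3$.

Each such step decreases $u$ and increases $v$. Since $d_u+d_v=\frac12(u-5v)+2\zeta$, it also increases $u+v$ when $v\le u/5$. Thus $u+v\ge\frac32w$ up to and including the first iterate with $v>u/5$, and $v\ge w/4$ from that iterate on. In either case $u+v\ge w/4$. While $v\le\frac35u$, this gives $u\ge5w/32>w/7$. The claim (4.11) follows by induction.

Each step multiplies $u$ by at most $1-cw^\nu$, so the stage has a finite number $J$ of steps. Number them $j=0,\dots,J-1$. By (4.12),

$$s_j\le\gamma^jw^3+Cw^{2+2\nu},\qquad\sum_{j<J}t_j\le C\sqrt w+CJw^\nu.$$

During the stage $v$ rises from $o(w)$ to at least $w/4$, while $d_v\le4w$. Hence $\sum_{j<J}t_j\ge1/17$, and so

$$J\ge cw^{-\nu}.\tag{4.13}$$

The last step has length $o(w)$. It therefore ends at a point with $\frac35<v/u\le\frac35+o(1)$, which lies in $K$.

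The norm of this point is $O(w)$, less than half the norm at the start of the cycle. The cycle thus repeats indefinitely, with $w\to0$ and $x^k\to0$. By (4.11) and (4.13), each cycle contains at least $cw^{-\nu}$ iterates of norm at least $w/3$. Both assertions follow. ∎

For the value $\nu=3$ used in [14], the worst-case order of $\mathcal N(\eta)$ is thus $\eta^{-3}$. No admissible choice of the parameters brings it down to $\eta^{-2}$.

## 5. Strictly complementary problems.

One might expect at least linear convergence when strict complementarity holds and only the Dennis–Moré condition is dropped. This too is false for $C^2$ data, and the cause is not specific to linear equation methods.

Let $0<\alpha<1$ and $p:=2+\alpha$. With $x=(u,y)\in\mathbb R^2$, consider

$$\min\ y+u^2\quad\text{s.t.}\quad |u|^p-y\le0,\quad y-1\le0.\tag{5.1}$$

This convex problem satisfies A1 and A2. Its solution $x^*=0$, with $\lambda^*=(1,0)$, satisfies strict complementarity and Assumption B. Put $s:=y-|u|^p$.

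THEOREM 5.1. *Consider any method for (5.1) that computes vectors $d,\hat d$ at the current point and then performs Step 4. Suppose that for some $\nu'>\alpha$, uniformly as $u\downarrow0$ with $0<s\le u^p$,*

$$\begin{gathered}d_u=-(2+o(1))u,\qquad|\langle\nabla s(x),d\rangle|\le C(s+u^{2+\nu'}),\\ \hat d_u=o(u),\qquad s(x+d)+\langle\nabla s(x),\hat d\rangle=o(u^p).\end{gathered}\tag{5.2}$$

*Then there is an open set of starting points, with $0$ in its closure, from each of which*

$$\|x^k\|\ge ck^{-1/(\nu'-\alpha)}\quad\text{for all }k.$$

*Proof.* Put $P:=p+2(\nu'-\alpha)$ and

$$\Omega:=\{x:\ 0<u<u_0,\ \ 0<s<Mu^P\}.$$

We choose $M$ below, and then take $u_0$ small. On $\Omega$, both $s$ and $b:=|\langle\nabla s,d\rangle|$ are $o(u^p)$.

*The slack along the arc.* The function $R(\xi):=(|1+\xi|^p-1-p\xi)/\xi^2$ extends continuously to $0$, with $R(0)=p(p-1)/2$. For every vector $h$,

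$$s(x+h)=s+\langle\nabla s,h\rangle-h_u^2u^\alpha R(h_u/u).$$

Since $4R(-2)=2p$, (5.2) gives $\langle\nabla s,\hat d\rangle=(2p+o(1))u^p$. Hence, uniformly in $t\in[0,1]$,

$$s(x(t))=s+t\langle\nabla s,d\rangle-t^2u^p(\psi(t)+o(1)),\qquad\psi(t):=4R(-2t)-2p.\tag{5.3}$$

With $\rho:=(1-2t)^2$, we have $t^2\psi(t)=\rho^{p/2}-1-\frac p2(\rho-1)$. This is positive for $0<t<1$, by strict convexity of $\rho^{p/2}$. Also $\psi(0)=2p\alpha>0$. So $\psi$ has a positive minimum on $[0,\beta]$.

*The accepted step.* Since $f=s+u^2+|u|^p$, we have $\langle\nabla f,d\rangle=-(4+o(1))u^2$. Both $f(x)$ and $f(x(1))$ equal $(1+o(1))u^2$, so $t=1$ violates (2.2). By (5.3), a feasible $t\le\beta$ must be $o(1)$.

For $t=o(1)$, we have $f(x(t))-f(x)=-(4+o(1))tu^2$, so (2.2) holds. The second constraint holds strictly as well. Thus the accepted $t$ is $o(1)$, and $t/\beta$ was rejected because $s(x(t/\beta))\le0$.

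By (5.3), Lemma 2.2 applies with $a:=\frac23\psi(0)u^p$. Together with (5.2), it gives

$$t\le Cu^{\nu'-\alpha},\qquad s'\le(\gamma+o(1))s+C_0u^P,$$

where $C_0$ does not depend on $M$.

Take $M:=2C_0/(1-\gamma)$. The new first coordinate is $u'=(1-(2+o(1))t)u=(1-o(1))u$. Hence $0<u'<u$ and $s'<Mu'^P$, so $\Omega$ is invariant. Moreover $u'\ge u-Cu^{1+\nu'-\alpha}$. Therefore $u^{-(\nu'-\alpha)}$ increases by at most a constant per iteration, which proves the bound. ∎

By the *feasible SQP step* we mean the following construction, due to Panier and Tits [7]. Let $d(\zeta)$ solve

$$\min\ \tfrac12\langle d,Hd\rangle+\langle\nabla f(x),d\rangle\quad\text{s.t.}\quad g(x)+\nabla g(x)^Td\le-\zeta\mathbf 1.$$

Put $d^0:=d(0)$ and $d:=d(\|d^0\|^\nu)$. Let $\hat d$ be the least-norm solution of $g_i(x+d)+\langle\nabla g_i(x),\hat d\rangle=-\|d^0\|^\tau$ over the constraints active in the quadratic program. Then perform Step 4.

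COROLLARY 5.2. *Let $H_k=E$. On problem (5.1), the following bounds hold from an open set of starting points with $0$ in its closure.*

(i) *If $\alpha<\tau-2$, Algorithms 2.1 and 2.1′ satisfy $\|x^k\|\ge ck^{-1/(\nu-\alpha)}$. Hence the exponent in Theorem 4.2 cannot be lowered even under strict complementarity.*

(ii) *If $\alpha<\min\{\nu,\tau\}-2$, the feasible SQP step satisfies $\|x^k\|\ge ck^{-1/(\nu-2-\alpha)}$.*

*Proof.* We verify (5.2). Let $0<s\le u^p$ with $u>0$ small, and consider the system

$$d+z\nabla g_1(x)=-\nabla f(x),\qquad\langle\nabla g_1(x),d\rangle=s-\zeta.$$

For $\zeta=O(u^2)$ its solution has $d=O(u)$ and $z=1+O(u)$. Its first equation gives $d_u=-2u-zpu^{p-1}=-(2+o(1))u$.

In case (i), Lemma 4.1 shows that the search direction solves this system. Here $D=O(u^2)$, so $\zeta=O(u^{2+\nu})$, and we take $\nu'=\nu$.

In case (ii), the solution of the system solves the quadratic program, because $z>0$ and the second constraint is slack. Here $\zeta=O(u^\nu)$, and we take $\nu'=\nu-2$.

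In both cases $s(x+d)=O(u^p)$, so the correction is $O(u^p)$ and is kept. It satisfies $s(x+d)+\langle\nabla s,\hat d\rangle=O(u^\tau)=o(u^p)$. Thus Theorem 5.1 applies.

In case (i) the iterates stay near $0$ and converge to it by (4.1) and (4.3). The lower bound gives $\mathcal N(\eta)\ge c\eta^{-\nu+\alpha}$ for small $\eta$, and $\alpha>0$ can be arbitrarily small. ∎

## 6. Conclusion.

The exact rank test of the FSLE algorithm does not ensure global convergence, even for convex problems in the plane, and a test on the smallest singular value does. Under A1–A3 and the second order sufficient condition at the limit, the worst-case order of $\mathcal N(\eta)$ is $\eta^{-\nu}$ with either test. The exponent cannot be lowered if just one of strict complementarity and the Dennis–Moré condition is removed.

These lower bounds concern the iterations specified above, and they do not apply to QP-free methods in general. We have not determined whether the global exponent $\nu+2$ in Theorem 3.4 is sharp.

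## REFERENCES

[1] J. F. Bonnans, *Local analysis of Newton-type methods for variational inequalities and nonlinear programming*, Appl. Math. Optim., 29 (1994), pp. 161–186.

[2] R. H. Byrd, M. Marazzi, and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Math. Program., 99 (2004), pp. 127–148.

[3] L. Chen, Y. Wang, and G. He, *A feasible active set QP-free method for nonlinear programming*, SIAM J. Optim., 17 (2006), pp. 401–429.

[4] F. Facchinei, A. Fischer, and C. Kanzow, *On the accurate identification of active constraints*, SIAM J. Optim., 9 (1998), pp. 14–32.

[5] W. W. Hager and M. S. Gowda, *Stability in the presence of degeneracy and error estimation*, Math. Program., 85 (1999), pp. 181–192.

[6] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

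[7] E. R. Panier and A. L. Tits, *A superlinearly convergent feasible method for the solution of inequality constrained optimization problems*, SIAM J. Control Optim., 25 (1987), pp. 934–950.

[8] E. R. Panier, A. L. Tits, and J. N. Herskovits, *A QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization*, SIAM J. Control Optim., 26 (1988), pp. 788–811.

[9] M. J. D. Powell, *A hybrid method for nonlinear equations*, in Numerical Methods for Nonlinear Algebraic Equations, P. Rabinowitz, ed., Gordon and Breach, London, 1970, pp. 87–114.

[10] H.-D. Qi and L. Qi, *A new QP-free, globally convergent, locally superlinearly convergent algorithm for inequality constrained optimization*, SIAM J. Optim., 11 (2000), pp. 113–132.

[11] A. Wächter and L. T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Math. Program., 88 (2000), pp. 565–574.

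[12] P. Wolfe, *On the convergence of gradient methods under constraint*, IBM J. Res. Develop., 16 (1972), pp. 407–411.

[13] Y. Wu, Y. Wang, and Y. Hu, *On primal superlinear convergence of stabilized sequential quadratic programming*, preprint, arXiv:2611.36313, 2026.

[14] Y.-F. Yang, D.-H. Li, and L. Qi, *A feasible sequential linear equation method for inequality constrained optimization*, SIAM J. Optim., 13 (2003), pp. 1222–1244.

[15] C.-Y. Zhou, G.-P. He, and Y.-L. Wang, *A new constraints identification technique-based QP-free algorithm for the solution of inequality constrained minimization problems*, J. Comput. Math., 24 (2006), pp. 591–608.
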